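\documentclass[pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Hydrodynamics and Landau damping of rejection-free Monte-Carlo dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The large-scale behavior of rejection-free Monte Carlo is determined for the rule in which colliding particles exchange their velocities.
We prove that the phase-space density follows a closed kinetic equation, in which the potential enters only through the equation of state.
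The result holds in every dimension, at fixed density, for a class of pair potentials that includes the Lennard-Jones potential.
The equation extends the hydrodynamics of hard rods, and we prove that it has nonlinear Landau damping.
As a consequence, an analytic density perturbation that is small, or that occurs in a sufficiently dilute gas, disappears from a box of side $L$ in a time of order $L$, although the velocities are never redrawn.
Any reversible scheme with local moves needs a time of order at least $L^2$.
\end{abstract}

\maketitle

\section{Introduction}

The canonical ensemble of a particle system is usually sampled by molecular dynamics or by Metropolis Monte Carlo.
A third option is to move particles along straight lines and to turn each would-be rejection into a collision.
Such event chains were introduced for hard spheres by Bernard, Krauth and Wilson \cite{BKW}.
Peters and de With \cite{PdW} treated smooth potentials, and their scheme became the bouncy particle sampler of statistics \cite{BVD}.

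Density variations on the scale of the box are among the slowest features of a large fluid, and local Metropolis moves remove them by diffusion.
Peters and de With attribute the speed of event chains to non-diffusive motion.
They observe numerically that the velocities need not be redrawn, and they leave open whether the method can compete with the established ones.
What takes the place of diffusion on large scales has been studied mainly in one dimension \cite{Maggs,EK,GRF} and by simulation \cite{TSK}.
Rigorous speed-ups for these and related samplers \cite{LW,EL,LL} draw their dissipation from a tuned redrawing of the velocities, and they assume a functional inequality for the target.

In this paper we find the macroscopic law of such a sampler and prove it.
We take the version in which all particles move at once and two colliding particles exchange their velocities.
In one dimension this is the Newtonian rule of Ref.~\cite{PdW}.
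In higher dimensions it is the straight event-chain rule with many chains running together, used for hard spheres in Ref.~\cite{LTMK}.
The rule conserves the entire velocity distribution, so the macroscopic law is a kinetic equation.
Its solutions lose their density variations by phase mixing.
The sampler therefore relaxes on the ballistic time scale, without a redrawing rate that has to be adapted to the box.

The closest earlier result is the hydrodynamics of hard rods, found by Percus \cite{Percus} and proved by Boldrighini, Dobrushin and Sukhov \cite{BDS}.
It is the prototype of generalized hydrodynamics \cite{Doyon}, and its proof rests on a mapping to free particles that is not available here.
That an event chain advances at a rate set by the pressure was discovered by Michel, Kapfer and Krauth \cite{MKK}.
Our derivation uses the relative entropy method of Yau \cite{Yau}.
The route from exchangeable velocities to Gibbs states and the virial theorem is that of Olla, Varadhan and Yau \cite{OVY}, who add a noise to Hamiltonian dynamics; see also Refs.~\cite{FFL,TV} for chains and lattice gases.
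Here the collisions of the sampler supply the dissipation.
The damping proof uses the gliding norms and the shrinking radius of analyticity developed for the Vlasov equation \cite{MV,GNR}.
We know of no earlier nonlinear hydrodynamic limit for an event-chain sampler with a general potential.

\section{An event-driven scheme with velocity exchange}

Consider $N$ particles on the torus $\T_L=\R^d/L\mathbb{Z}^d$, with $d\ge1$ and $L$ an integer, and write $\T=\T_1$.
Energies are in units of $kT$.
The potential energy is $H=\sum_{i<j}U(x_{ij})$, where $x_{ij}$ is the minimal-image separation.
The pair potential is radial and locally Lipschitz away from the origin.
We assume that, for some $m>d$ and $\delta>0$,
\begin{equation}\label{eq:U}
|U(z)|+|z|\,|\nabla U(z)|\le C\,W(z),\qquad
W(z)=|z|^{-m}\mathbf 1_{|z|\le1}+(1+|z|)^{-d-\delta},
\end{equation}
and that $U(z)\ge c|z|^{-m}$ near the origin.
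Throughout, $c$ and $C$ are positive constants that do not depend on $L$.

The particles move with constant velocities $v_i$.
With $v_{ij}=v_i-v_j$, the pair $i,j$ collides at the rate
\begin{equation}\label{eq:rate}
c_{ij}=\max\bigl(v_{ij}\cdot\nabla U(x_{ij}),0\bigr)+\gamma(x_{ij}),
\end{equation}
and the collision $\sigma_{ij}$ exchanges $v_i$ and $v_j$.
The generator is
\begin{equation}
\cL F=\sum_i v_i\cdot\nabla_iF+\sum_{i<j}c_{ij}\,(F\circ\sigma_{ij}-F).
\end{equation}
The first term of Eq.~\eqref{eq:rate} is the rate of Ref.~\cite{PdW}.
If $\nabla U\neq0$ almost everywhere, one may take $\gamma=0$.
The second term only serves to include potentials with a cutoff.
It is radial, it obeys $0\le\gamma(z)\le C(1+|z|)^{-d-1-\delta}$, and we require $|\nabla U|+\gamma>0$ almost everywhere.

Fix a probability law $\nu$ for the velocities, with compact support $\mathcal V$ and invertible covariance matrix.
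The dynamics preserves the law $G\propto e^{-H}\prod_i dx_i\,\nu(dv_i)$.
Its position marginal $\pi$ is the ensemble to be sampled.
The law $\nu$ may be discrete.
For instance, a law on $\{0,e_1,\dots,e_d\}$ gives irreversible straight event chains in which a fixed fraction of the particles is active.

\subsection{The macroscopic equation}

Let $\cZ(n,\Lambda)=\frac1{n!}\int_{\Lambda^n}e^{-H}$ be the partition function of a cube $\Lambda\subset\R^d$.
For stable, tempered potentials such as ours,
\begin{equation}\label{eq:phi}
-|\Lambda|^{-1}\log\cZ(n,\Lambda)\to\varphi(\rho)\qquad\text{as }|\Lambda|\to\infty,\ n/|\Lambda|\to\rho,
\end{equation}
where $\varphi$ is convex and continuous on $[0,\infty)$, and $\varphi(0)=0$ \cite[Ch.~3]{Ruelle}.
The pressure is $P=\rho\varphi'-\varphi$, and the compressibility factor is $Z=P/\rho$.

Let $f(t,y,v)$ be the density of particles, with respect to $dy\,\nu(dv)$, at position $Ly$ and time $Lt$.
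The following formal argument indicates its evolution.
Free flight gives a flux $vf$.
A collision carries one velocity across $x_{ij}$ and the other one back.
If the velocities are locally independent of the positions, only the odd part $\frac12v_{ij}\cdot\nabla U$ of the rate contributes to this transport.
The sum over pairs is then the virial $P-\rho$, and the collisional flux is $(Z-1)(v-u)f$.
This leads to
\begin{equation}\label{eq:main}
\partial_tf+\nabla_y\cdot\Bigl[\bigl(u+Z(\rho)(v-u)\bigr)f\Bigr]=0,\qquad
\rho=\int f\,d\nu,\quad \rho u=\int vf\,d\nu .
\end{equation}

\subsection{1-D check}

Rods of length $a$ have $Z=1/(1-a\rho)$.
The transport velocity in Eq.~\eqref{eq:main} is then $(v-a\rho u)/(1-a\rho)$, and we recover the equation of Refs.~\cite{Percus,BDS}.
For a general equation of state, a short computation gives
\begin{equation}\label{eq:kappa}
\bigl[\partial_t+(u+Z(v-u))\cdot\nabla\bigr]\log(Zf)=\kappa\,\nabla\cdot u,\qquad
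\kappa=Z-1-\rho Z'/Z .
\end{equation}
The coefficient $\kappa$ vanishes identically only for the hard-rod form of $Z$.
It will also control the damping.

\section{A large multi-particle system}

\subsection{Hydrodynamic limit}

Let $I\subset(0,\infty)$ be an open interval on which $\varphi$ is $C^3$ and $\varphi''>0$.
This is the only assumption on the phase.
A \emph{profile} is a positive continuous function $f$ on $\T\times\mathcal V$ whose density $\rho$ takes values in $I$.
For particle numbers with $N/L^d\to\int\rho\,dy$, its local Gibbs law is
\begin{equation}\label{eq:localGibbs}
G_f\propto\exp\Bigl[\sum_i\lambda(x_i/L,v_i)-H\Bigr]\prod_i dx_i\,\nu(dv_i),\qquad
\lambda=\varphi'(\rho)+\log(f/\rho).
\end{equation}
We write $\mu_t$ for the law of the system at time $t$, taken symmetric in the labels, and $\Ent$ for relative entropy.

\begin{theorem}\label{thm:hydro}
Let $f_t$, $0\le t\le T$, be profiles that solve Eq.~\eqref{eq:main}, with $f$, $\partial_tf$ and $\nabla_yf$ continuous on $[0,T]\times\T\times\mathcal V$.
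Suppose that $L^{-d}\Ent(\mu_0|G_{f_0})\to0$ as $L\to\infty$.
Then, for every $t\le T$,
\[
L^{-d}\Ent(\mu_{tL}|G_{f_t})\to0 .
\]
Moreover, for every continuous $\psi$, the average $L^{-d}\sum_i\psi(x_i/L,v_i)$ at time $tL$ converges in probability to $\iint\psi f_t\,dy\,d\nu$.
\end{theorem}

The proof is given in Appendix~\ref{app:hydro}.
It needs neither a low density nor any decay of correlations.

\subsection{Landau damping}

Now take $\nu=M(v)\,dv$, with $M$ smooth and radial, positive for $|v|<1$ and zero otherwise.
Let $\varphi$ be analytic near a density $\bar\rho$ with $P'(\bar\rho)>0$.
We impose the stability condition
\begin{equation}\label{eq:penrose}
Z(\bar\rho)+\kappa(\bar\rho)\,\Gamma_*>0,\qquad \Gamma_*=\int\frac{(e_1\cdot v)^2}{1-(e_1\cdot v)^2}\,\nu(dv).
\end{equation}
Since $Z>0$, it holds for every such $\nu$ when $\kappa\ge0$.
When $\kappa<0$ it is met by putting enough of the mass of $\nu$ near the origin.
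It therefore restricts the choice of $\nu$, and not the fluid.

\begin{theorem}\label{thm:damping}
Given $\alpha_0>0$ and $\sigma\ge2$, there are $\varepsilon_0,C>0$ with the following property.
Let $\rho_0>0$ have mean $\bar\rho$, and let
\[
\varepsilon=\sum_{k\in2\pi\mathbb Z^d\setminus\{0\}}e^{\alpha_0|k|}\,|\hat\rho_0(k)|\le\varepsilon_0 .
\]
Then Eq.~\eqref{eq:main} has a solution for all $t\ge0$ with $f_0(y,v)=\rho_0(y)$.
It satisfies the hypotheses of Theorem~\ref{thm:hydro} for every $T$, and
\begin{equation}
\sup_y|\rho_t(y)-\bar\rho|\le C\varepsilon\,(1+t)^{-\sigma}.
\end{equation}
For all sufficiently small $\bar\rho$, the assumptions on $\varphi$ and Eq.~\eqref{eq:penrose} hold automatically, and $\varepsilon_0$ can be chosen independent of $\bar\rho$.
\end{theorem}

By the last statement, every positive analytic density shape is covered, however large its contrast, once it is multiplied by a small constant.
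That constant does not depend on $L$.
The proof is in Appendix~\ref{app:damping}.

\subsection{Comparison with the Metropolis scheme}

Keep the setting of Theorem~\ref{thm:damping}, with $\rho_0$ not constant, and start from $G_{f_0}$.
The positions are then in equilibrium with an external field that is switched off at time zero.
The velocities are drawn once, independently, from $\nu$.
Let $\pi_t$ be the law of the positions at time $t$.

\begin{theorem}\label{thm:compare}
(a) For the rejection-free dynamics and every $t>0$,
\[
\limsup_{L\to\infty}L^{-d}\Ent(\pi_{tL}|\pi)\le C\varepsilon^2(1+t)^{-2\sigma}.
\]
The expected number of collisions up to time $tL$ is at most $CtNL^{1+d/m}$.

(b) Start instead, from the same positions, any Markov jump process that is reversible for $\pi$, has total rate at most $CN$, and moves one particle at a time over a bounded distance.
At any time $T_L=o(L^2)$ its empirical density still converges to $\rho_0$, and
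\[
\liminf_{L\to\infty}L^{-d}\Ent(\pi_{T_L}|\pi)\ge\int\varphi(\rho_0)\,dy-\varphi(\bar\rho)>0 .
\]
\end{theorem}

Part (b) is a standard diffusive bound, included for comparison.
Because $m>d$, the gain is a power of $L$ in the number of events as well as in time.
The proof is in Appendix~\ref{app:compare}.

\subsection{Lennard-Jones interaction}

The three-dimensional Lennard-Jones potential satisfies our assumptions with $m=12$, $\delta=3$ and $\gamma=0$.
The truncated and shifted potential of Ref.~\cite{PdW} satisfies them with an arbitrarily weak $\gamma$ that is positive beyond the cutoff.
At every temperature the virial series converges at low density \cite{LP}, so all three theorems hold unconditionally in that range.
At higher densities they hold wherever the equation of state has the stated regularity.
In the situation of Theorem~\ref{thm:compare}, the excess free energy per particle falls below any fixed tolerance after $O(NL^{5/4})$ collisions on average.
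Local Metropolis sampling needs at least of order $NL^2$ trial moves.

\section{Discussion}

For the exchange rule, the non-diffusive motion of rejection-free Monte Carlo is described by Eq.~\eqref{eq:main}.
Collisions bring the positions to local equilibrium, and the spread of the conserved velocities removes the large-scale density variations.
Neither step requires redrawing.
The system as a whole does not reach equilibrium on this time scale, because the initial inhomogeneity is transferred to correlations between positions and velocities.
A sampler discards the velocities, so these correlations do not enter Theorem~\ref{thm:compare}.

The choice of collision rule should matter.
For $d\ge2$, Newtonian collisions conserve only mass, momentum and kinetic energy.
One then expects ordinary Euler equations, with undamped small-amplitude sound and stationary profiles of constant pressure.
We have not proved this.

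Our results have some further limits.
Theorem~\ref{thm:hydro} stops when the solution ceases to be smooth, and it does not cover a single active particle.
Theorem~\ref{thm:compare} measures the error by relative entropy per volume, which is weaker than total variation.
Its collision count is only an upper bound, and we expect the factor $L^{d/m}$ to be removable.

\appendix

\section{Proof of the hydrodynamic limit}\label{app:hydro}

\subsection{Free energy}

Let $\Xi=\sum_{i<j}W(x_{ij})$, and let $n_k$ be the number of particles in the unit cell $k$.
On $\R^d$ and on the torus,
\begin{equation}\label{eq:superstable}
H\ge c\Bigl(\Xi+\sum_kn_k^{1+m/d}\Bigr)-CN .
\end{equation}
Indeed, $U\ge cW-C(1+|z|)^{-d-\delta}$, and the last term sums to at most $C\sum n_k^2$.
If a cell is cut into about $n_k/2$ equal subcubes, at least $n_k/2$ pairs share a subcube.
Hence $\Xi\ge c\sum n_k^{1+m/d}-CN$, and the quadratic term is absorbed because $1+m/d>2$.

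For a law $Q$ on configurations in $\Lambda$, let $S_\Lambda(Q)$ be the mean logarithm of its density with respect to $\bigoplus_n\frac1{n!}(dx\,\nu(dv))^{\otimes n}$.
Then $S_\Lambda+|\Lambda|$ is the entropy relative to a unit Poisson process.
It is nonnegative, convex, lower semicontinuous, and superadditive in $\Lambda$.
Also $S_\Lambda\ge K\,\E N_\Lambda-e^K|\Lambda|$ for every $K$.
For translation-invariant $Q$, the specific entropy $s(Q)=\lim S_\Lambda/|\Lambda|$ exists along the dilates of any parallelepiped, and it is an increasing limit along dyadic cubes.
It is affine, also under continuous mixtures \cite{GZ,Georgii}.

For a pair function $b(z,v,v')$ put
\[
\langle b\rangle_Q=\tfrac12\,\E_Q\sum_{x_i\in[0,1)^d}\sum_{j\ne i}b(x_{ij},v_i,v_j).
\]
A \emph{state} is a translation-invariant $Q$ with $s(Q)<\infty$ and $\langle W\rangle_Q<\infty$.
Its free energy is $\ff(Q)=s(Q)+\langle U\rangle_Q$.
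We write $r$ for its mean density and $p$ for its mean velocity law.
By Eq.~\eqref{eq:superstable}, for every $K$,
\begin{equation}\label{eq:coercive}
\ff(Q)\ge Kr+c\langle W\rangle_Q+c\,\E_Qn_0^{1+m/d}-C_K .
\end{equation}
By the ergodic theorem, almost every configuration has an empirical density and, unless it is empty, an empirical velocity law.
Conditioning on these two writes $Q$ as a mixture of states, which we call its \emph{components}.
In a component the empirical values equal $r$ and $p$.

Let $H^\xi$ be the interaction of the particles in a cube $\Lambda$ with the outside configuration $\xi$.
We call the positions \emph{canonical Gibbs} if, for every $\Lambda$, their conditional density given $\xi$ and $N_\Lambda$ is proportional to $e^{-H-H^\xi}$.

\begin{lemma}\label{lem:thermo}
(a) Every state obeys $\ff(Q)\ge\varphi(r)+r\Ent(p|\nu)$.

(b) Suppose that the positions are canonical Gibbs, with constant empirical density $r\in I$.
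Then, for every matrix $B$,
\begin{equation}\label{eq:virial}
-\langle\nabla U(z)\cdot Bz\rangle_Q=(P(r)-r)\tr B .
\end{equation}
\end{lemma}

\begin{proof}
(a) By superadditivity and convexity, the velocities contribute at least $r|\Lambda|\Ent(p|\nu)$ to $S_\Lambda$.
For the positions, condition on $N_\Lambda$ and use the finite-volume variational principle.
Their entropy plus their energy in $\Lambda$ is at least $-\E\log\cZ(N_\Lambda,\Lambda)$ minus the Shannon entropy of $N_\Lambda$.
The latter is $O(\log|\Lambda|)$.
By Eq.~\eqref{eq:superstable}, $-\log\cZ(n,\Lambda)\ge-C|\Lambda|$ for all $n$.
The claim follows from Eq.~\eqref{eq:phi} and the inequalities of Fatou and Jensen.

(b) We may replace the velocities by independent ones with law $\nu$.
We first show that $\ff(Q)=\varphi(r)$.
Let $\Lambda$ have side $\ell$, and let $\Lambda'$ be the concentric cube of side $\ell-2\sqrt\ell$.
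Given $\xi$ and $N_\Lambda=n$, the conditional law minimizes entropy plus $H+H^\xi$.
Compare it with the Gibbs law $\pi'_n$ of $n$ particles in $\Lambda'$ without outside particles.
By convexity of $S_\Lambda$,
\begin{equation}\label{eq:DLRbound}
S_\Lambda(Q)+\E_Q(H+H^\xi)\le-\E_Q\log\cZ(N_\Lambda,\Lambda')+\E_Q\E_{\pi'_{N_\Lambda}}H^\xi .
\end{equation}
On the left, $\E_Q|H^\xi|=o(|\Lambda|)$ because $\langle W\rangle_Q<\infty$.

Placing the particles near the sites of a cubic grid gives
\[
-\log\cZ(n,\Lambda')\le C|\Lambda|\bigl(1+(n/|\Lambda|)^{1+m/d}\bigr).
\]
The ergodic theorem in $L^{1+m/d}$ then shows that the first term on the right of Eq.~\eqref{eq:DLRbound} is $|\Lambda|(\varphi(r)+o(1))$.
Next, $\E_{\pi'_n}H\le-\log\cZ(n,\Lambda')+|\Lambda|$, so Eq.~\eqref{eq:superstable} gives $\E_Q\E_{\pi'_{N_\Lambda}}\sum n_k^2\le C|\Lambda|$.
The cube $\Lambda'$ is at distance $\sqrt\ell$ from $\xi$.
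By Cauchy--Schwarz, the last term of Eq.~\eqref{eq:DLRbound} is therefore $O(\ell^{-\delta/2}|\Lambda|)$.
Hence $\ff(Q)\le\varphi(r)$, and (a) gives equality.

Now apply (a) to the image of $Q$ under $x\mapsto Ax$, with $A=1+\epsilon B$.
This gives
\[
s(Q)-r\log\det A+\langle U\circ A\rangle_Q\ge\det A\;\varphi(r/\det A),
\]
with equality at $\epsilon=0$.
Both sides are differentiable there.
For $\langle U\circ A\rangle_Q$ this follows by dominated convergence from Eq.~\eqref{eq:U}, since finite entropy makes the pair separations absolutely continuous.
Equating the derivatives gives Eq.~\eqref{eq:virial}.
\end{proof}

\subsection{Local limits}

For a law $\mu$ of $N\le CL^d$ particles on the torus, let $F_L(\mu)=L^{-d}(S_{\T_L}(\mu)+\E_\mu H)$.
If $F_L(\mu)\le C$, then Eq.~\eqref{eq:superstable} gives
\begin{equation}\label{eq:apriori}
S_{\T_L}(\mu)+\E_\mu\Xi+\E_\mu\sum_kn_k^{1+m/d}\le CL^d .
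\end{equation}

Let $J$ be a bounded interval or a single point, and let $\mu^L_s$, $s\in J$, be laws with $F_L$ uniformly bounded.
Choose $s\in J$ and $y\in\T$ uniformly, draw a configuration $\omega$ from $\mu^L_s$, and shift $Ly$ to the origin.
Denote the resulting expectation by $\E_L$, and let $ds$ be the normalized measure on $J$.

\begin{lemma}\label{lem:compact}
Every sequence of values of $L$ has a subsequence along which there are states $Q_{s,y}$ with the following properties.

(a) $\E_L\Phi\to\iint\E_{Q_{s,y}}\Phi\,ds\,dy$ for every measurable $\Phi(s,y,\omega)$ that depends only on the particles in a cube $\Lambda$ and obeys $|\Phi|\le C(1+N_\Lambda)^2$.

(b) The same holds for the pair sums that define $\langle b_{s,y}\rangle$, if $|b|\le C(1+|z|)^{-d-\delta}$.
If only $b\ge-C(1+|z|)^{-d-\delta}$, the lower limit is at least $\iint\langle b_{s,y}\rangle_{Q_{s,y}}\,ds\,dy$.

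(c) $\iint s(Q_{s,y})\,ds\,dy\le\liminf L^{-d}\int S_{\T_L}(\mu^L_s)\,ds$.
\end{lemma}

\begin{proof}
Let $\Lambda$ have side $\ell$.
The torus contains $\lfloor L/\ell\rfloor^d$ disjoint copies of it.
By superadditivity, the entropy of $(s,y,\omega_\Lambda)$ relative to $ds\,dy$ times the Poisson law is at most
\[
\lfloor L/\ell\rfloor^{-d}\int\bigl(S_{\T_L}(\mu_s^L)+L^d\bigr)\,ds .
\]
This is bounded, so the densities are weakly compact in $L^1$.
A diagonal argument over $\Lambda$ gives limit laws $Q_{s,y}$, and gives (a) for bounded $\Phi$.
Lower semicontinuity and monotone convergence along dyadic cubes give (c).
A fixed shift of $\omega$ changes $y$ by $O(1/L)$, so the limits are translation invariant.

The bound $\E_Ln_0^{1+m/d}\le C$ makes $N_\Lambda^2$ uniformly integrable.
It also makes the tails of the pair sums uniformly small.
This proves (a) and the first part of (b), and the second part follows by truncation.
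Taking $b=W$ and using Eq.~\eqref{eq:apriori} shows that the limits are states.
\end{proof}

For a profile $f$ put $q=f/\rho$, and define
\begin{align*}
h_L(\mu;f)&=F_L(\mu)-L^{-d}\E_\mu\sum_i\lambda(x_i/L,v_i)+\int P(\rho)\,dy,\\
R_y(Q)&=\ff(Q)-r\int\lambda(y,v)\,p(dv)+P(\rho(y)).
\end{align*}
The functional $R_y$ is affine.
Lemma~\ref{lem:thermo}(a) and Eq.~\eqref{eq:coercive} give
\begin{align}
R_y(Q)&\ge\varphi(r)-\varphi(\rho)-\varphi'(\rho)(r-\rho)+r\Ent(p|q\nu)\ge0,\label{eq:Rlower}\\
r+\langle W\rangle_Q&\le C(1+R_y(Q)).\label{eq:Rcoercive}
\end{align}

\begin{lemma}\label{lem:localGibbs}
For every sequence of laws, $L^{-d}\Ent(\mu|G_f)=h_L(\mu;f)+o(1)$.
If this tends to zero, the empirical measure converges in probability to $f\,dy\,d\nu$.
\end{lemma}

\begin{proof}
We have $L^{-d}\Ent(\mu|G_f)=h_L(\mu;f)-h_L(G_f;f)$.
So $G_f$ minimizes $h_L$, and we must show that the minimum tends to zero.

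For an upper bound, cut the torus into $K^d$ equal cubes, with $K\ge3$, and shrink each by a margin $\sqrt L$.
Fill them independently with canonical Gibbs configurations, with particle numbers given by the averages of $\rho$ up to $o(L^d)$.
Give particle $i$ the velocity law $q(x_i/L,\cdot)\nu$.
As in Lemma~\ref{lem:thermo}, the interaction between different cubes is $o(L^d)$.
The velocity entropy cancels the term $\log q$ in $\lambda$.
By Eq.~\eqref{eq:phi}, $\limsup h_L$ for this law tends to $\int(\varphi-\rho\varphi'+P)\,dy=0$ as $K\to\infty$.

For the lower bound, apply Lemma~\ref{lem:compact} with $J$ a point.
Along a subsequence, $\liminf h_L\ge\int R_y(Q_y)\,dy\ge0$.

If $h_L(\mu;f)\to0$, the same inequality shows that $R_y(Q_y)=0$ for almost every $y$.
By Eq.~\eqref{eq:Rlower}, almost every component of $Q_y$ then has $(r,p)=(\rho,q\nu)$.
Write $L^{-d}\sum\psi(x_i/L,v_i)$, up to $o(1)$, as the average over $y$ of block averages in $Ly+[0,\ell)^d$.
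Letting $L\to\infty$ and then $\ell\to\infty$ proves the convergence.
\end{proof}

\subsection{Entropy production}

Put $c^*_{ij}=c_{ij}\circ\sigma_{ij}$ and $\bar c_{ij}=\frac12(c_{ij}+c^*_{ij})$.
Then
\begin{equation}\label{eq:odd}
c_{ij}-c^*_{ij}=v_{ij}\cdot\nabla U(x_{ij}),\qquad
\bar c_{ij}=\tfrac12|v_{ij}\cdot\nabla U(x_{ij})|+\gamma(x_{ij}).
\end{equation}
Equation~\eqref{eq:U} gives
\begin{equation}\label{eq:ratebound}
|x_{ij}|\,c_{ij}\le CW(x_{ij}),\qquad \sum_{i<j}c_{ij}\le C(\Xi+\Xi^{1+1/m}).
\end{equation}

\begin{lemma}\label{lem:dissipation}
From any absolutely continuous initial law, the process has finitely many collisions in finite time.
The law $G$ is invariant, and $g_t=d\mu_t/dG$ obeys
\[
\Ent(\mu_t|G)+\int_0^t\sum_{i<j}\E_G\Bigl[\bar c_{ij}\bigl(\sqrt{g_s\circ\sigma_{ij}}-\sqrt{g_s}\bigr)^2\Bigr]ds\le\Ent(\mu_0|G).
\]
\end{lemma}

\begin{proof}
Started from $G$, a path with finitely many collisions has weight $e^{-H(0)}\prod c\;\exp(-\int\sum c_{ij})$, where the product runs over its collisions.
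Along the path, $\sum(c_{ij}-c^*_{ij})=\dot H$.
So this is also the weight of the reversed path, for the process with transport $-v$ and rates $c^*$.
Hence the law at time $t$ of the process killed at explosion is at most $G$.
The expected number of collisions is then at most $t\,\E_G\sum c_{ij}$, which is finite by Eqs.~\eqref{eq:superstable} and \eqref{eq:ratebound}.
There is thus no explosion, and $G$ is invariant.

Along almost every free flight, the forward equation reads
\[
\Bigl(\partial_t+\sum_iv_i\cdot\nabla_i\Bigr)g=\sum_{i<j}c^*_{ij}(g\circ\sigma_{ij}-g).
\]
Suppose first that $g_0$ is bounded away from $0$ and $\infty$.
The same then holds for $g_t$.
Apply the chain rule to $g\log g$ and integrate by parts, using Eq.~\eqref{eq:odd}.
With $g'=g\circ\sigma_{ij}$, the result is
\[
\frac{d}{dt}\E_G\,g\log g=-\sum_{i<j}\E_G\,c^*_{ij}\bigl[g'\log(g'/g)-g'+g\bigr].
\]
The bracket is at least $(\sqrt{g'}-\sqrt g)^2$, and symmetrization replaces $c^*$ by $\bar c$.
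The general case follows by truncating $g_0$ and using Fatou's lemma.
\end{proof}

Under the hypothesis of Theorem~\ref{thm:hydro}, $F_L(\mu_0)\le C$ and $\Ent(\mu_0|G)\le CL^d$.
By Lemma~\ref{lem:dissipation}, $F_L(\mu_t)\le F_L(\mu_0)$.
So Lemma~\ref{lem:compact} applies to $\mu^L_s=\mu_{sL}$ with $J=[0,t]$.

\subsection{Local equilibrium}

\begin{lemma}\label{lem:equilibrium}
For almost every $(s,y)$, almost every nonempty component of $Q_{s,y}$ has independent velocities with law $p$, independent of the positions.
If $\Cov_p(v)$ is invertible, its positions are canonical Gibbs.
\end{lemma}

\begin{proof}
\emph{Velocities.}
Let $K_{ij}$ be a bounded measurable function of $s,y$ and the configuration in a cube $\Lambda$, with two marked particles $i,j\in\Lambda$.
Suppose that it is odd under $\sigma_{ij}$, and that it vanishes unless $N_\Lambda\le n$ and $\bar c_{ij}\ge1/n$.
By Cauchy--Schwarz,
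\[
2\Bigl|\E_\mu\sum K_{ij}\Bigr|=\Bigl|\sum\E_GK_{ij}(g-g\circ\sigma_{ij})\Bigr|
\le C_n\Bigl(\E_G\sum_{x_i,x_j\in\Lambda}\bar c_{ij}\bigl(\sqrt{g\circ\sigma_{ij}}-\sqrt g\bigr)^2\Bigr)^{1/2}.
\]
Averaging the last expectation over $y$ gains a factor $|\Lambda|/L^d$, and averaging over time gains $1/(tL)$.
By Lemma~\ref{lem:dissipation}, $\E_L\sum K_{ij}=O(L^{-1/2})$.

The density of $Q_{s,y}$ in $\Lambda$ is therefore invariant under $\sigma_{ij}$ wherever $\bar c_{ij}>0$.
When $v_i\ne v_j$, this holds for almost every $x_{ij}$.
As $\Lambda$ is arbitrary, the velocities are exchangeable given all positions.
De Finetti's theorem proves the first claim.

\emph{Stationarity of the components.}
Let $X$ be the set of positions.
Consider test functions
\[
F=\sum_i\Gamma_i\,\psi(v_i),\qquad
\Gamma_i=\chi(x_i)\,\Phi(X\setminus x_i)\prod_{j\ne i}\vartheta(|x_{ij}|).
\]
Here $\psi$ is affine and $\chi\in C_c^\infty$.
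The factor $\Phi$ is a smooth bounded Lipschitz function of finitely many sums $\sum_jk(x_j)$ with $k\in C_c^\infty$.
The smooth cutoff $\vartheta$ takes values in $[0,1]$, vanishes near $0$, and equals $1$ outside a bounded interval.
Only particles that are separated from all others contribute.
So $F$ is bounded, and $|\cL F|\le C\sum_j(1+|x_j|)^{-d-\delta}$.

Fix $\chi_0\in C_c^\infty$ with integral one.
Let $\Theta_\ell$ be a smooth bounded Lipschitz function $\theta$ of finitely many block averages
\[
\ell^{-d}\sum_i\chi_0(x_i/\ell)\,w(v_i),
\]
with $w$ a polynomial.
An exchange changes $\Theta_\ell$ by at most $C\ell^{-d-1}|x_{ij}|$, and only if one of the two particles is in the block.
Equations~\eqref{eq:apriori} and \eqref{eq:ratebound} therefore give
\[
\E_L\bigl|\cL(F\Theta_\ell)-\Theta_\ell\,\cL F\bigr|\le C/\ell .
\]
For smooth $\chi_1(s,y)$, Dynkin's formula over the time $tL$ gives $\E_L[\chi_1\cL(F\Theta_\ell)]=O(1/L)$.

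Let $L\to\infty$, using Lemma~\ref{lem:compact}(a) and the uniformly small tail of $\cL F$.
Then let $\ell\to\infty$.
The block averages converge to the empirical moments, and these determine $(r,p)$.
Since $\chi_1$ and $\theta$ are arbitrary, $\E\,\cL F=0$ in almost every component, for almost every $(s,y)$.
We use this for a countable dense family of $\Gamma$ and, by linearity, for all affine $\psi$.

\emph{Positions.}
Fix a component with invertible covariance and mean velocity $\bar v$.
Choose $\psi(v)=e\cdot\Cov_p(v)^{-1}(v-\bar v)$, so that $\int\psi\,dp=0$ and $\int v\psi\,dp=e$.
We average $\cL F$ over the velocities.
The transport term becomes $\sum_ie\cdot\nabla_i\Gamma_i$.
In the collision term only the odd part of the rate survives.
By Eq.~\eqref{eq:odd}, that term becomes $-\sum_{i<j}(\Gamma_i-\Gamma_j)\,e\cdot\nabla U(x_{ij})$.
As $e$ is arbitrary,
\begin{equation}\label{eq:BGY}
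\E\sum_i\Bigl[\nabla_i\Gamma_i-\Gamma_i\sum_{j\ne i}\nabla U(x_{ij})\Bigr]=0 .
\end{equation}
No derivative acts on $\Phi$ here, so a monotone class argument extends the identity to all bounded measurable $\Phi$.

Condition on the positions $\xi$ outside an open cube $\Lambda$, and on $N_\Lambda=n$.
The conditional law is a symmetric measure $\mathsf k$ on $\Lambda^n$ that gives no mass to the diagonals.
Equation~\eqref{eq:BGY}, with arbitrarily narrow cutoffs $\vartheta$, says that $\nabla\mathsf k=-\mathsf k\,\nabla(H+H^\xi)$ as distributions off the diagonals.
So $e^{H+H^\xi}\mathsf k$ is constant on each connected component of that set.
For $d\ge2$ there is only one.
For $d=1$ the components are permuted by relabeling, so the constants agree.
\end{proof}

\subsection{Closing the entropy estimate}

Let $h_L(t)=h_L(\mu_{tL};f_t)$, and let $\mathbf a(v)=\nabla_y\lambda(s,y,v)$.
A collision changes $\sum\lambda(x_i/L,v_i)$ by $L^{-1}x_{ij}\cdot(\mathbf a(v_j)-\mathbf a(v_i))$ to leading order.
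We therefore define
\[
b_{s,y}(x_{ij},v_i,v_j)=-c_{ij}\,x_{ij}\cdot(\mathbf a(v_i)-\mathbf a(v_j)),\qquad
A_{s,y}(Q)=r\int(\partial_s\lambda+v\cdot\mathbf a)\,dp+\langle b_{s,y}\rangle_Q .
\]
By Eq.~\eqref{eq:ratebound}, $|b|\le CW$.
Let $A^L_{s,y}$ be the expectation under $\mu_{sL}$ of the same one-particle and pair sums, taken over the unit cell at $Ly$.
Dynkin's formula and $F_L(\mu_{tL})\le F_L(\mu_0)$ give
\begin{equation}\label{eq:hL}
h_L(t)\le h_L(0)-\int_0^t\!\!\int\bigl[A^L_{s,y}-\partial_sP(\rho)\bigr]dy\,ds+o(1).
\end{equation}
The Taylor error is $o(1)$ by Eq.~\eqref{eq:apriori}.
For pairs with $|x_{ij}|\le\sqrt L$ this follows from the uniform continuity of $\mathbf a$, and for the others from the decay of $W$.

Take a component as in Lemma~\ref{lem:equilibrium}, with $r\in I$ and invertible covariance.
Averaging $b$ over the velocities gives $-\nabla U(z)\cdot Bz$, where $B=\Cov_p(v,\mathbf a)$.
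By Eq.~\eqref{eq:virial}, $A_{s,y}(Q)$ equals
\begin{equation}
\cA(r,p)=r\int\partial_s\lambda\,dp+r\int v\,dp\cdot\int\mathbf a\,dp+P(r)\tr\Cov_p(v,\mathbf a).
\end{equation}

We claim that $(\rho,q\nu)$ is a critical point of $\cA$.
Recall that $\lambda=\varphi'(\rho)+\log q$ and $P'=\rho\varphi''$.
Hence
\[
\int\partial_s\lambda\;q\,d\nu=\varphi''\partial_s\rho,\qquad
\int\mathbf a\,q\,d\nu=\varphi''\nabla\rho,\qquad
\tr\Cov_{q\nu}(v,\mathbf a)=\nabla\cdot u .
\]
The derivative of $\cA$ in $r$ is $\varphi''[\partial_s\rho+\nabla\cdot(\rho u)]$.
It vanishes, as one sees by integrating Eq.~\eqref{eq:main} over $\nu$.
The derivative in $p$ is represented, up to a term independent of $v$, by the function
\[
\rho(\partial_s+u\cdot\nabla)\log q+P\,(v-u)\cdot\nabla\log q+(v-u)\cdot\nabla P .
\]
By Eq.~\eqref{eq:main} this equals $P\,\nabla\cdot u$, which is independent of $v$.
This proves the claim.
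The critical value is
\begin{equation}\label{eq:A0}
\cA_0:=\cA(\rho,q\nu)=\partial_sP+\nabla\cdot(Pu).
\end{equation}

We now show that, for a constant $C_0$ and almost every $(s,y)$,
\begin{equation}\label{eq:key}
|A_{s,y}(Q)-\cA_0|\le C_0R_{s,y}(Q)\quad\text{for almost every component $Q$ of $Q_{s,y}$.}
\end{equation}
Suppose first that $R_{s,y}(Q)$ is below a small fixed threshold.
By Eq.~\eqref{eq:Rlower} and Pinsker's inequality,
\[
|r-\rho|^2+\|p-q\nu\|_{\rm TV}^2\le CR_{s,y}(Q).
\]
Then $r$ lies in a fixed compact subset of $I$.
The covariance of $p$ is invertible, because $\Cov_{q\nu}(v)\ge(\min q)\Cov_\nu(v)$.
So $A_{s,y}(Q)=\cA(r,p)$, and Eq.~\eqref{eq:key} follows by Taylor expansion at the critical point.
Above the threshold it follows from $|A_{s,y}(Q)|\le C(r+\langle W\rangle_Q)$ and Eq.~\eqref{eq:Rcoercive}.

Enlarge $C_0$ so that $C_0U+b\ge-C(1+|z|)^{-d-\delta}$, which is possible because $U\ge c|z|^{-m}$ near the origin.
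Lemma~\ref{lem:compact}(b) applies to this combination, so no uniform integrability of the core energy is needed.
Together with Lemma~\ref{lem:compact}(a,c), it gives, along any convergent subsequence,
\[
\liminf\int_0^t\Bigl[C_0h_L(s)+\int(A^L_{s,y}-\cA_0)\,dy\Bigr]ds
\ge\int_0^t\!\!\int\bigl(C_0R_{s,y}+A_{s,y}-\cA_0\bigr)(Q_{s,y})\,dy\,ds .
\]
The right side is nonnegative, by Eq.~\eqref{eq:key} and affinity.

Let $h(t)=\limsup_Lh_L(t)$.
The functions $h_L$ are uniformly bounded, $h\ge0$, and $h_L(0)\to0$.
Equations~\eqref{eq:hL} and \eqref{eq:A0} and Fatou's lemma give $h(t)\le C_0\int_0^th(s)\,ds$.
So $h=0$, and Lemma~\ref{lem:localGibbs} completes the proof of Theorem~\ref{thm:hydro}. \qed

\section{Proof of Landau damping}\label{app:damping}

Let $\bar Z=Z(\bar\rho)$ and $\tau=\bar Zt$, and write $fM=\bar\rho M+g$.
The moments of $g$ are $\zeta=(n,j)=\int(1,v)\,g\,dv$, so that $n=\rho-\bar\rho$ and $j=\rho u$.
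Equation~\eqref{eq:main} becomes
\begin{equation}\label{eq:g}
\partial_\tau g+v\cdot\nabla g+\nabla\cdot\bigl[M(c_1nv+c_2j)+\cN\bigr]=0,
\end{equation}
where
\begin{gather*}
c_1=\frac{\bar\rho Z'(\bar\rho)}{\bar Z},\qquad c_2=\frac{1-\bar Z}{\bar Z},\qquad
a=\frac{Z(\rho)}{\bar Z}-1,\qquad b=\frac{1-Z(\rho)}{\bar Z\rho}\,j,\\
\cN=M\bigl[(\bar\rho a-c_1n)v+\bar\rho b-c_2j\bigr]+(av+b)\,g .
\end{gather*}
The functions $a$ and $b$ are analytic in $\zeta$ and vanish at $\zeta=0$.
The bracket in $\cN$ vanishes to second order.
The spatial mean of $g$ is zero at all times, and so is that of $\zeta$.

\subsection{The linear response}

For a function of $(\tau,y,v)$, let $\sharp$ denote evaluation at $(\tau,y+\tau v,v)$, and put $h=g^\sharp$.
A hat denotes the Fourier transform in $y$, and also in $v$ when there is a velocity argument.
For $k\ne0$ and $e=k/|k|$, Duhamel's formula gives
\begin{equation}\label{eq:volterra}
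\hat\zeta(\tau,k)=\hat S(\tau,k)+\int_0^\tau|k|\,K_e\bigl(|k|(\tau-s)\bigr)\,\hat\zeta(s,k)\,ds .
\end{equation}
With $w=e\cdot v$, the kernel and the source are
\begin{align*}
K_e(\theta)(n,j)&=-i\int(1,v)\,(c_1nw+c_2\,e\cdot j)\,e^{-i\theta w}\,\nu(dv),\\
\hat S(\tau,k)&=\widehat{(1,v)h}(0,k,k\tau)-i\int_0^\tau\widehat{(1,v)\,k\cdot\cN^\sharp}(s,k,k\tau)\,ds .
\end{align*}
The kernel decays faster than any power of $\theta$.
Let $\tilde K_e(z)$ be its Laplace transform.
We show that $1-\tilde K_e(z)$ is invertible for $\operatorname{Re}z\ge0$.

Suppose that $(n,j)=\tilde K_e(z)(n,j)$.
Adding $z$ times the first equation to $i$ times the $e$ component of the second gives $e\cdot j=i\bar Zzn$.
The first equation then reads
\[
\bigl(\bar Z-\kappa\,\Gamma(z)\bigr)n=0,\qquad
\Gamma(z)=\int\frac{iw}{z+iw}\,d\nu=\int\frac{w^2}{z^2+w^2}\,d\nu,
\]
where $\kappa=\kappa(\bar\rho)$ and $\Gamma$ is extended continuously to the imaginary axis.
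For $\kappa=0$ the first factor equals $\bar Z>0$.
For $\kappa\ne0$ it can vanish only where $\Gamma$ is real.
There are four cases.
\begin{itemize}
\item If $\operatorname{Re}z>0$ and $z$ is not real, then $\operatorname{Im}z^2\ne0$, so $\Gamma$ is not real.
\item If $z\ge0$, then $0<\Gamma\le1$. The factor lies between $\bar Z$ and $\bar Z-\kappa=P'(\bar\rho)/\bar Z>0$.
\item If $z=i\omega$ with $0<|\omega|<1$, then $\operatorname{Im}\Gamma=-\pi\omega M_1(\omega)\ne0$, where $M_1$ is the density of $w$.
\item If $z=i\omega$ with $|\omega|\ge1$, then $-\Gamma_*\le\Gamma<0$. The factor is positive by Eq.~\eqref{eq:penrose}.
\end{itemize}
So $n=0$ and $e\cdot j=0$, and then $j=0$.

We now use the weighted Paley--Wiener theorem \cite[Ch.~4]{GLS}.
It states that a matrix kernel in $L^1(\R_+,(1+\theta)^\sigma d\theta)$, with $1-\tilde K$ invertible on the closed right half-plane, has its resolvent kernel in the same space.
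By rotation invariance, the norm of the resolvent does not depend on $e$.

\subsection{The nonlinear estimate}

For a nonincreasing function $\alpha(\tau)\ge0$ with $\alpha(0)=\alpha_0$, define
\[
\|h\|=\sum_ke^{\alpha(\tau)|k|}\int(1+|\eta|)^\sigma|\hat h(k,\eta)|\,d\eta,\qquad
[a]=\sum_ke^{\alpha(\tau)|k|}(1+|k|\tau)^\sigma|\hat a(k)| .
\]
A prime on a norm indicates an extra factor $|k|$ in the sum.
The weights are submultiplicative, so $[\,\cdot\,]$ is an algebra norm, and
\[
\|a^\sharp h\|\le[a]\,\|h\|,\qquad \|a^\sharp h\|'\le[a]'\|h\|+[a]\,\|h\|' .
\]

All functions of $v$ that occur are supported in $|v|\le1$.
Multiplying them by a polynomial in $v$ therefore acts in $\eta$ as convolution with a fixed Schwartz function.
This operation is bounded in $\|\cdot\|$.
Moreover, both the supremum of $(1+|\eta|)^\sigma|\widehat{(1,v)h}(k,\eta)|$ and its integral along any line in $\eta$ are at most
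\begin{equation}\label{eq:trace}
C\int(1+|\eta|)^\sigma|\hat h(k,\eta)|\,d\eta .
\end{equation}
Since $\hat\zeta(\tau,k)=\widehat{(1,v)h}(\tau,k,k\tau)$, the supremum bound gives $[\zeta]\le C\|h\|$.
Fix a small $\varepsilon_1$.
As long as $\|h\|\le\varepsilon_1$, expanding $a$ and $b$ in power series gives
\begin{equation}\label{eq:N}
\|\cN^\sharp\|'\le C\bigl(\|h\|\,[\zeta]'+[\zeta]\,\|h\|'\bigr).
\end{equation}

Put $X=\int_0^T[\zeta]'\,d\tau$ and $Y=\int_0^T[\zeta]\,\|h\|'\,d\tau$.
Since $\alpha$ is nonincreasing, Eq.~\eqref{eq:volterra} and the resolvent bound give $X\le C\int_0^T[S]'\,d\tau$.
In this integral, $|k|\,d\tau$ is arc length along the line $\eta=k\tau$.
The line bound in Eq.~\eqref{eq:trace} thus absorbs one factor $|k|$, and
\[
X\le C\|h(0)\|+C\int_0^T\|\cN^\sharp\|'\,ds .
\]
Combine this with Eq.~\eqref{eq:N}, and also differentiate $\|h\|$ using Eq.~\eqref{eq:g}.
There is a constant $C_1$, independent of small $\varepsilon_1$ and of $\alpha$, such that
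\begin{align*}
X&\le C_1\|h(0)\|+C_1\varepsilon_1X+C_1Y,\\
\frac{d}{d\tau}\|h\|&\le(\dot\alpha+C_1[\zeta])\,\|h\|'+C_1[\zeta]' .
\end{align*}
Take $\varepsilon_1\le1/(2C_1)$, so that $X\le2C_1(\|h(0)\|+Y)$.
Let $\alpha$ solve
\[
\dot\alpha=-(2C_1^2+C_1+1)\,[\zeta].
\]
Integrating the second inequality gives
\[
\|h(T)\|+Y\le(1+2C_1^2)\,\|h(0)\|\le C\varepsilon,
\]
and hence $X\le C\varepsilon$.
Because $\zeta$ has mean zero, $[\zeta]\le[\zeta]'$, so $\alpha_0-\alpha(T)\le C\varepsilon$.
If $\varepsilon_0$ is small, a continuity argument shows that $\|h\|\le C\varepsilon<\varepsilon_1$ and $\alpha\ge\alpha_0/2$ for all times.
Finally,
\[
\sup_y|n|\le(1+\tau)^{-\sigma}[\zeta]\le C\varepsilon(1+\tau)^{-\sigma}.
\]

\subsection{Existence}

To justify these estimates, project the initial datum and $\cN$ onto the modes $|k|\le k_{\max}$.
This gives an ordinary differential equation for $(h,\alpha)$, with $h$ in the Banach space of functions with those modes, supported in $|v|\le1$, and of finite norm.
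All the estimates apply to it, uniformly in $k_{\max}$, so its solution is global.
They bound all $y$ derivatives of $h$ and its first $v$ derivatives, and the equation bounds its time derivative.
By Arzel\`a--Ascoli, a subsequence converges locally uniformly, with all $y$ derivatives, to a solution of Eq.~\eqref{eq:g} with the same decay.

The limit $\bar\rho M+g$ solves a linear continuity equation with velocity field $V=\bar Z[(1+a)v+b]$, which is smooth in $(y,v)$.
It therefore equals $fM$, where $f$ is obtained by transporting $\rho_0$ along the characteristics and multiplying by $\exp(-\int\nabla_y\cdot V\,dt)$.
This formula shows that $f$ is positive.
It also shows that $f$ and its first derivatives in $(t,y)$ are continuous up to $|v|=1$.
For small $\varepsilon_0$, the density stays in an interval on which $\varphi$ is analytic and $\varphi''>0$.

It remains to treat small $\bar\rho$.
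The virial series converges in a disc around the origin \cite{LP}.
So $Z(\rho)$ and $(1-Z(\rho))/\rho$ are analytic there, and $P'>0$ near the origin.
The power series bounds for $a$ and $b$ are then uniform in small $\bar\rho$.
Also $c_1,c_2,\kappa=O(\bar\rho)$.
Hence Eq.~\eqref{eq:penrose} holds, and the resolvent is bounded uniformly by its Neumann series.
So $\varepsilon_0$ can be chosen independent of $\bar\rho$, which completes the proof of Theorem~\ref{thm:damping}. \qed

\section{Proof of the comparison}\label{app:compare}

For a law of the positions, let $F_L$ denote its free energy after independent velocities with law $\nu$ are attached.
Lemma~\ref{lem:localGibbs} for the constant profile gives $F_L(\pi)\to\varphi(\bar\rho)$.
So any law $\pi'$ of the positions obeys
\begin{equation}\label{eq:entpos}
L^{-d}\Ent(\pi'|\pi)=F_L(\pi')-\varphi(\bar\rho)+o(1).
\end{equation}
Since $\lambda$ is bounded, the initial density with respect to equilibrium is at most $e^{CL^d}$.
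By invariance, this bound holds at all times for both dynamics.

(a) The conditional entropy of the velocities relative to $\prod_iq_t(x_i/L,\cdot)\nu$ is nonnegative.
Dropping it gives
\[
F_L(\pi_{tL})-L^{-d}\,\E\sum_i\varphi'(\rho_t(x_i/L))+\int P(\rho_t)\,dy\le h_L(t).
\]
By Theorem~\ref{thm:hydro}, $\limsup F_L(\pi_{tL})\le\int\varphi(\rho_t)\,dy$.
The mean of $\rho_t$ is $\bar\rho$, so this exceeds $\varphi(\bar\rho)$ by at most $C\sup|\rho_t-\bar\rho|^2$.
Equation~\eqref{eq:entpos} and Theorem~\ref{thm:damping} give the entropy bound.

Equation~\eqref{eq:superstable} and $F_L(\pi)\le C$ give $\E_Ge^{c\Xi}\le e^{CL^d}$.
By the density bound, the same holds under every $\mu_s$.
Hence $\E_{\mu_s}\Xi^{1+1/m}\le CL^{d+d/m}$.
Integrating the second bound in Eq.~\eqref{eq:ratebound} over the time $tL$ gives the collision count.

(b) Let $\Psi=\sum_i\psi(x_i/L)$ with $\psi$ smooth, and first start the process from $\pi$.
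By reversibility, $2(\Psi_T-\Psi_0)$ is the difference of a forward and a backward martingale \cite{LZ}.
Each has jumps of size at most $C/L$ and predictable quadratic variation at most $CL^{d-2}T$.
For fixed $\epsilon>0$, the martingale Bernstein inequality \cite{Freedman} gives
\[
\mathbb P_\pi\bigl(|\Psi_T-\Psi_0|>\epsilon L^d\bigr)\le4\exp\Bigl(-c_\epsilon\frac{L^{d+2}}{T+L}\Bigr).
\]
For $T=o(L^2)$ this tends to zero even after multiplication by $e^{CL^d}$.
So the empirical density of the process started from the local Gibbs law still converges to $\rho_0$.

The free energy of this process is nonincreasing, so Lemma~\ref{lem:compact} applies.
The limit states have mean density $\rho_0(y)$, and Lemma~\ref{lem:thermo}(a) gives $\liminf F_L(\pi_{T_L})\ge\int\varphi(\rho_0)\,dy$.
Equation~\eqref{eq:entpos} and the strict convexity of $\varphi$ on $I$ complete the proof of Theorem~\ref{thm:compare}. \qed

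\end{document}
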